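# Cubic Behavior of Iterated Openings and the Worst-Case Order of Pontryagin's Alternating Sums

Claude

*Autonomous unpublished manuscript*

Compact convex sets of diameters $\ell_1,\dots,\ell_n$ are in turn subtracted from a ball and added back, in the sense of Minkowski. In every fixed dimension $d\ge 2$, we show that the smallest radius guaranteeing a nonempty result is of order $(\sum\ell_j^3)^{1/3}$. We deduce that Pontryagin's alternating sums of mesh $\tau$, with a convex target satisfying an interiority condition, have error $O(\tau^{2/3})$ for bounded measurable data. The error is $O(\min(\tau^{2/3},\sqrt\Lambda\,\tau))$ for bounded data with Lipschitz rate $\Lambda\ge1$. Both orders are optimal in the worst case.

Keywords: Alternating integral, biconjugate, differential game, Minkowski difference, opening, support function, surface area measure

2020 Mathematics Subject Classification: 52A20, 52A39, 49N70, 26E25

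We work in a Euclidean space $X$ of dimension $d\ge2$ and write $U=\{\|x\|\le1\}$, $S=\{\|x\|=1\}$. The family $\mathcal K$ of nonempty compact convex sets carries the Hausdorff distance $d_H$. The support function of $A$ is $h_A$, with $h_\emptyset=-\infty$. For $A\subset X$ and $C\in\mathcal K$, the *Minkowski difference* and the *opening* [7] of $A$ by $C$ are

$$A\ominus C:=\{x: x+C\subset A\},\qquad A\circ C:=(A\ominus C)+C.$$

When $A\in\mathcal K$, they are governed by the Fenchel biconjugacy: $h_{A\ominus C}=(h_A-h_C)^{**}$ ([9, Lemma 2.5]).

Penot [9] proved that the biconjugacy is locally Lipschitzian on positive definite, positively homogeneous functions. His aim was to simplify estimates of Silin [13] and of Ponomarev and Rozov [10], which come from set-valued calculus and from Pontryagin's alternating sums [11]. In such a sum the biconjugacy is applied $n$ times, with $n\to\infty$. A one-step estimate does not say how the losses accumulate, and this is the question we answer.

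The model case is a sequence of openings $RU\circ C_1\circ\dots\circ C_n$, read from left to right, where $C_j\in\mathcal K$ has diameter $\ell_j$. A classical computation, found in Blackwell's approachability theorem [2] and in the extremal aiming of Krasovskii and Subbotin [4], shows that this set is nonempty if $R^2\ge\sum\ell_j^2$. We prove that in finite dimension the correct exponent is three. The infimum $R^*$ of the radii which work for all sets with the given diameters satisfies

$$\frac16\Big(\sum\ell_j^3\Big)^{1/3}\le R^*\le 8d\Big(\sum\ell_j^3\Big)^{1/3}.$$

Section 2 applies this to the upper alternating sums of [11] and to lower sums of the kind studied in [1], [8]. Their convergence is classical under interiority assumptions (see [10]). First order estimates are known for data which are Lipschitzian in time, and a second order algorithm is available under additional hypotheses [3]. For bounded measurable data, the best uniform order we know of is the order $1/2$ given by extremal aiming. We obtain the order $2/3$, together with the exact dependence on the Lipschitz rate when there is one. The estimates are inclusions for arbitrary targets, and Hausdorff estimates for convex targets under an interiority condition. Finally, we show that $1/3$ is the critical Hölder exponent for alternating integration along paths of differences of support functions, leaving the critical case itself open.

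## 1. Iterated openings

For $A,B\subset X$ and $C,D\in\mathcal K$, the definitions give

$$(A\ominus C)+B\subset(A+B)\ominus C,\qquad (A\ominus C)\ominus D=A\ominus(C+D).\tag{1}$$

The set $A\circ C$ is the union of the translates of $C$ contained in $A$. Hence it increases with $A$, and

$$(A\circ C)+B\subset(A+B)\circ C,\qquad A\circ(C+D)\subset A\circ C\subset A.\tag{2}$$

We begin with the geometric form of the computation of [2], [4].

**Lemma 1.1.** *If $C\in\mathcal K$ and $C\subset tU$ with $0\le t\le R$, then $RU\circ C\supset\sqrt{R^2-t^2}\,U$.*

**Proof.** Given $p\in S$, put $a=h_C(p)$ and $\lambda=\sqrt{R^2-t^2+a^2}-a\ge0$. For $y\in C$ we have $\|\lambda p+y\|^2\le\lambda^2+2\lambda a+t^2=R^2$. Thus the compact convex set $RU\circ C$ contains $\lambda p+C$, and its support function at $p$ is at least $\lambda+a\ge\sqrt{R^2-t^2}$. □

A *convex body* is a set $K\in\mathcal K$ with nonempty interior. Its volume is denoted by $|K|$. Its surface area measure $\sigma_K$ assigns to a Borel set $\Omega\subset S$ the $(d-1)$-dimensional measure of the set of boundary points having an outer normal in $\Omega$. The total mass $\sigma_K(S)$ is increasing in $K$ and homogeneous of degree $d-1$. We use three standard facts ([12, Sections 5.1, 7.2, 7.5]).

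(a) For $C\in\mathcal K$ one has $\sigma_{K+C}\ge\sigma_K$, since mixed area measures are nonnegative.

(b) For any convex body $K'$ one has $\int h_{K'}\,\mathrm d\sigma_K\ge d\,|K'|^{1/d}|K|^{1-1/d}$, with equality for $K'=K$ (Minkowski's inequality).

(c) If $g$ is positive and continuous on $S$ and $K=\{x:\langle x,p\rangle\le g(p)\ \forall p\in S\}$, then $h_K=g$ holds $\sigma_K$-almost everywhere (Aleksandrov's lemma).

The next lemma says that an opening by a small set moves few of the supporting hyperplanes.

**Lemma 1.2.** *Let $K\supset rU$ be a convex body, with $r>0$, and let $C\in\mathcal K$, $C\subset tU$. Then the set $\Omega=\{p\in S:h_{K\circ C}(p)<h_K(p)\}$ satisfies*

$$\sigma_K(\Omega)\le(d-1)\frac tr\,\sigma_K(S).$$

**Proof.** We may assume $t<r$. Since $C\subset(t/r)K$, the set $D=K\ominus C$ contains $(1-t/r)K$. Applying (c) to $g=h_K-h_C$, we get $\sigma_D(\Omega)=0$.

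If $p\notin\Omega$, every boundary point of $D+C\subset K$ with outer normal $p$ is a boundary point of $K$ with the same normal. Using (a), we obtain

$$\sigma_K(S\setminus\Omega)\ge\sigma_{D+C}(S\setminus\Omega)\ge\sigma_D(S\setminus\Omega)=\sigma_D(S)\ge(1-t/r)^{d-1}\sigma_K(S).$$

Bernoulli's inequality concludes the proof. □

For a body of the form $K+U$, Lemma 1.1 bounds the depth of the loss by $t^2$, while Lemma 1.2 suggests that only a proportion $O(t)$ of the boundary is affected. An opening destroys the summand $U$, so we restore it after each step. The following key estimate shows that the product of the two bounds controls the whole operation.

**Proposition 1.3.** *Let $K$ be a convex body, let $\rho\ge0$, and let $C\in\mathcal K$, $C\subset tU$. Put*

$$Z=K+\rho U,\qquad L=(Z\circ C)\ominus\rho U.$$

*Suppose that $L\supset rU$ with $r>0$, and that $h_Z-h_{Z\circ C}\le\varepsilon$ on $S$. Then $L\subset K$ and*

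$$\log\frac{|K|}{|L|}\le\frac{2d^2\varepsilon t}{r^2}.$$

**Proof.** The body $L$ is defined as in (c) by $g=h_{Z\circ C}-\rho$. On $S$ we have

$$r\le h_L\le g\le h_K\le g+\varepsilon.$$

In particular $L\subset K$. Let $\Omega=\{p\in S:h_{L\circ 2C}(p)<h_L(p)\}$. The set

$$\tfrac12K+\rho U+\tfrac12(L\circ2C)=\tfrac12K+\rho U+\tfrac12(L\ominus2C)+C$$

is contained in $Z$ and is a union of translates of $C$. It is therefore contained in $Z\circ C$. Comparing support functions gives

$$g(p)\ge\tfrac12h_K(p)+\tfrac12h_L(p)\qquad\forall p\in S\setminus\Omega.$$

By (c), $g=h_L$ almost everywhere for $\sigma_L$. Hence, $\sigma_L$-almost everywhere, $h_K-h_L$ vanishes outside $\Omega$ and is at most $\varepsilon$ on $\Omega$. We apply Lemma 1.2 to $L$ and $2C$, and use $r\sigma_L(S)\le\int h_L\,\mathrm d\sigma_L=d|L|$. This yields

$$\int(h_K-h_L)\,\mathrm d\sigma_L\le\varepsilon\,\sigma_L(\Omega)\le\frac{2(d-1)\varepsilon t}{r^2}\,d|L|.$$

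Now (b) gives $(|K|/|L|)^{1/d}\le1+2(d-1)\varepsilon t/r^2$, and we take logarithms. □

**Theorem 1.4.** *Let $C_1,\dots,C_n\in\mathcal K$ have diameters $\ell_1,\dots,\ell_n$. Put $\delta_1=\ell_1$ and $\delta_j=d_H(C_j,C_{j-1})$ for $j\ge2$. Then $0\in RU\circ C_1\circ\dots\circ C_n$ whenever $R>0$ satisfies one of the conditions*

$$\text{(i)}\quad R\ge8d\Big(\sum\ell_j^3\Big)^{1/3},\qquad\qquad\text{(ii)}\quad R\ge32d^2\Big(\sum\ell_j\delta_j\Big)^{1/2}.$$

**Proof.** By (2), we may replace $C_j$ with the symmetric set $D_j=C_j+(-C_j)$, for which $\max_Sh_{D_j}=\ell_j$. Put $r=1/(4\sqrt d)$. We first note that, for a convex body $K$,

$$K=-K\subset U,\quad |K|\ge\tfrac12|U|\quad\Longrightarrow\quad K\supset2rU.\tag{3}$$

Indeed, let $\kappa_i$ be the volume of the $i$-dimensional unit ball and let $a=\min_Sh_K$. Then $K$ lies in a slab of width $2a$, so $\kappa_d/2\le2a\kappa_{d-1}$. The standard bound $\kappa_d/\kappa_{d-1}\ge\sqrt{2\pi/(d+1)}\ge2/\sqrt d$ gives $a\ge2r$.

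(i) By homogeneity we take $R=2$. Then $\sum\ell_j^3\le1/(64d^3)$, and in particular $\ell_j\le r$. Define symmetric sets by

$$K_0=U,\qquad K_j=\big((K_{j-1}+U)\circ D_j\big)\ominus U.$$

We claim that $2rU\subset K_j\subset U$ for all $j$. If this holds for $K_{j-1}$, then (2) and Lemma 1.1 give

$$(K_{j-1}+U)\circ D_j\supset K_{j-1}+(1-\ell_j^2)U\supset(1+r)U.$$

Thus $K_j\supset rU$, and Proposition 1.3 applies with $\rho=1$, $t=\ell_j$, $\varepsilon=\ell_j^2$. It gives $K_j\subset K_{j-1}$ and

$$\log\big(|K_{j-1}|/|K_j|\big)\le32d^3\ell_j^3.$$

Summing over the steps already performed, we get $\log(|U|/|K_j|)\le1/2<\log2$, and (3) completes the induction. Since $K_j+U\subset(K_{j-1}+U)\circ D_j$, the set $2U\circ D_1\circ\dots\circ D_n$ contains $K_n+U$, hence the origin.

(ii) We take $R=1$ and put $D_0=\{0\}$, $\ell_0=0$ and $\eta_j=d_H(D_j,D_{j-1})\le2\delta_j$. Then $\sum\ell_j\eta_j\le1/(512d^4)$. Summing the inequalities

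$$\ell_j^2-\ell_{j-1}^2\le2\ell_j(\ell_j-\ell_{j-1})\le2\ell_j\eta_j$$

shows that $\ell_j\le r$. It follows that $\eta_j\le\max(\ell_j,\ell_{j-1})\le r$.

Let $K_0=U$ and $K_j=K_{j-1}\circ D_j$. Again we prove $2rU\subset K_j\subset U$ by induction. Assume this for $K_{j-1}$. Then $K_j\supset K_{j-1}\ominus D_j\supset rU$. Moreover $K_{j-1}=B+D_{j-1}$ for some $B\in\mathcal K$, and support functions show that $rU\subset B\subset U$. Therefore

$$(1-\eta_j/r)B+D_j\subset(1-\eta_j/r)B+\eta_jU+D_{j-1}\subset K_{j-1}.$$

The set on the left is thus contained in $K_j$. Hence $h_{K_{j-1}}-h_{K_j}\le\eta_j/r+\eta_j\le2\eta_j/r$ on $S$, a one-step Lipschitz estimate of the type considered in [9]. Proposition 1.3 with $\rho=0$ gives

$$\log\big(|K_{j-1}|/|K_j|\big)\le256\,d^{7/2}\ell_j\eta_j.$$

These bounds add up to at most $1/2$, and (3) completes the induction. □

Condition (i) is necessary, up to a constant, for every sequence of diameters.

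**Proposition 1.5.** *Let $\ell_1,\dots,\ell_n>0$ and $0<R\le\frac16(\sum\ell_j^3)^{1/3}$. There are segments $C_j$ of length $\ell_j$ such that $RU\circ C_1\circ\dots\circ C_n=\emptyset$.*

**Proof.** Openings by segments parallel to a plane act separately on the slices parallel to that plane. It therefore suffices to treat $d=2$.

We choose the segments successively. Let $Z\subset RU$ be the current set and $\ell$ the next length. If $Z\subset\{0\}$, any choice gives the empty set. Otherwise let $ap$, with $p\in S$ and $0<a\le R$, be a point of $Z$ of maximal norm, and take $C$ orthogonal to $p$.

Suppose that $Z'=Z\circ C$ is nonempty. Then $\ell=2a\sin\varphi$ for some $\varphi\in\,]0,\pi/2]$, and

$$Z'\subset aU\cap\{x:\langle x,p\rangle\le a\cos\varphi\}.$$

If $q\in S$ makes an angle $\theta\in[0,\varphi]$ with $p$, it follows that $h_{Z'}(q)\le a\cos(\varphi-\theta)$, whereas $h_Z(q)\ge a\cos\theta$. Since $h_{Z'}\le h_Z$ everywhere,

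$$\begin{aligned}\int_S(h_Z-h_{Z'})&\ge2a\int_0^{\varphi/2}\big(\cos\theta-\cos(\varphi-\theta)\big)\,\mathrm d\theta\\&=4a\sin\frac\varphi2\Big(1-\cos\frac\varphi2\Big)\ge2a\sin^3\frac\varphi2\ge\frac{\ell^3}{32R^2}.\end{aligned}$$

The perimeter $\int_Sh_Z$ starts at $2\pi R$ and is nonnegative as long as $Z\ne\emptyset$. A nonempty final set would force $\sum\ell_j^3\le64\pi R^3<216R^3$, a contradiction. □

**Remark.** The constant in (i) must depend on $d$. Let $C_j$ be a unit segment along the $j$-th coordinate axis, for $j=1,\dots,d$. Starting from a point of $RU\circ C_1\circ\dots\circ C_d$ and going backwards through the openings, one finds a point of $RU$ whose coordinates all have modulus at least $1/2$. Thus $R\ge\sqrt d/2$, and the best constant lies between $d^{1/6}/2$ and $8d$.

## 2. Applications

Given $P_j,Q_j\in\mathcal K$ for $j=1,\dots,n$, the *upper* and *lower alternating sums* $W^+(A)$ and $W^-(A)$ of a *target* $A\subset X$ are obtained by applying successively the maps

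$$A\mapsto(A+P_j)\ominus Q_j,\qquad\text{respectively}\qquad A\mapsto(A\ominus Q_j)+P_j.$$

By (1), $W^-(A)\subset W^+(A)$. Iterated openings control the reverse inclusion. The device of comparing two evolutions through an auxiliary convex one is used for Hamilton–Jacobi equations by Lions and Souganidis [6] (see also [5]).

**Proposition 2.1.** *For each $j$, let $C_j$ be either $P_j$ or $Q_j$. Then, for all $A,Z\subset X$,*

$$W^+(A)+(Z\circ C_1\circ\dots\circ C_n)\subset W^-(A+Z).$$

**Proof.** It suffices to show that, for $P,Q\in\mathcal K$ and $C\in\{P,Q\}$,

$$A+Z\subset B\quad\Longrightarrow\quad\big((A+P)\ominus Q\big)+(Z\circ C)\subset(B\ominus Q)+P.\tag{4}$$

For $C=P$, relations (1) and (2) give

$$\big((A+P)\ominus Q\big)+(Z\ominus P)\subset\big(A+(Z\circ P)\big)\ominus Q\subset B\ominus Q,$$

and we add $P$. For $C=Q$, they give

$$\big((A+P)\ominus Q\big)+Q+(Z\ominus Q)\subset A+(Z\ominus Q)+P\subset(B\ominus Q)+P.\qquad\square$$

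Now let $P,Q:[0,1]\to\mathcal K$ be measurable, with values contained in $mU$ for some $m>0$. For a partition $\omega$ of $[0,1]$ into consecutive intervals $I_1,\dots,I_n$, let $W^\pm_\omega$ be the sums associated with $P_j=\int_{I_j}P$ and $Q_j=\int_{I_j}Q$. These integrals are defined by integrating support functions. If $\omega'$ refines $\omega$, then (1) gives

$$W^-_\omega(A)\subset W^-_{\omega'}(A)\subset W^+_{\omega'}(A)\subset W^+_\omega(A).\tag{5}$$

Hence Pontryagin's *alternating integral* $W(A):=\bigcap_\omega W^+_\omega(A)$ lies between every lower sum and every upper sum.

Let $\Lambda\in[1,\infty]$ be such that at least one of $P,Q$ is Lipschitzian with rate $\Lambda m$. The value $\Lambda=\infty$ imposes no condition. For a partition of mesh $\tau$ we put

$$\varepsilon(\tau):=224\,d^2m\,\min\big(\tau^{2/3},\sqrt\Lambda\,\tau\big).$$

**Theorem 2.2.** *Under these assumptions, for every set $A\subset X$ and every partition $\omega$ of mesh $\tau$,*

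$$W^-_\omega(A)\subset W(A)\subset W^+_\omega(A)\subset W^-_\omega\big(A+\varepsilon(\tau)U\big).$$

**Proof.** Only the last inclusion remains to be proved. The diameter of $P_j$ is at most $2m|I_j|$, and $\sum|I_j|^3\le\tau^2$. Theorem 1.4 (i) and Proposition 2.1 give the inclusion with the radius $16dm\tau^{2/3}$.

Suppose now that $\Lambda<\infty$, and let $F\in\{P,Q\}$ have Lipschitz rate $\Lambda m$. By (5) we may pass to a coarser partition. Grouping consecutive intervals, we arrange that all lengths are at most $2\tau$ and that all but the last are at least $\tau$.

Put $C_j=(2\tau/|I_j|)\int_{I_j}F$. In the notation of Theorem 1.4, we have $\ell_j\le4m\tau$, and $\delta_j\le8\Lambda m\tau^2$ for the indices $j\ge2$, of which there are at most $1/\tau$. Thus

$$\sum\ell_j\delta_j\le16m^2\tau^2+32\Lambda m^2\tau^2\le49\Lambda m^2\tau^2,$$

and condition (ii) holds with $R=224d^2m\sqrt\Lambda\,\tau$. Since $\int_{I_j}F$ is a Minkowski summand of $C_j$, relation (2) shows that the origin also survives the openings of $RU$ by the sets $\int_{I_j}F$. Proposition 2.1 concludes the proof. □

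This has a direct meaning for differential games. Start from a payoff $V$ with Lipschitz rate $k$, not necessarily convex, and apply successively the operations

$$V\mapsto\max_{v\in Q_j}\min_{u\in P_j}V(\cdot+v-u),\qquad\text{respectively}\qquad V\mapsto\min_{u\in P_j}\max_{v\in Q_j}V(\cdot+v-u).$$

They transform sublevel sets by $W^+_\omega$ and $W^-_\omega$ respectively. So the two values of the discretized game differ by at most $k\varepsilon(\tau)$. For convex targets, a classical concavity argument gives a Hausdorff estimate.

**Corollary 2.3.** *Suppose in addition that $A\in\mathcal K$, that $A\subset mU$, and that each partial upper sum $A_0=A,A_1,\dots,A_n=W^+_\omega(A)$ contains a ball of radius $r>0$. Put $s=re^{-2m/r}$. If $\varepsilon(\tau)\le s$, then $W^-_\omega(A)$ is nonempty and*

$$d_H\big(W^\pm_\omega(A),W(A)\big)\le d_H\big(W^+_\omega(A),W^-_\omega(A)\big)\le\frac{4m}{s}\,\varepsilon(\tau).$$

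**Proof.** Let $T_k$ be the composition of the first $k$ upper steps. Since the $P_j$ are convex, $T_k((1-\lambda)A+\lambda B)\supset(1-\lambda)T_k(A)+\lambda T_k(B)$ for $\lambda\in[0,1]$. Since $A$ is convex, it follows that for $a\ge0$

$$T_k(A\ominus\lambda aU)\supset(1-\lambda)A_k+\lambda T_k(A\ominus aU).\tag{6}$$

The condition $\varepsilon(\tau)\le s$ implies $m\tau\le r/2$. Put $s_0=r$ and $s_k=(1-m|I_k|/r)s_{k-1}$, so that $s_n\ge s$. We claim that $T_k(A\ominus s_kU)\ne\emptyset$. This is clear for $k=0$. If it holds for $k-1$, then by (6) the set $T_{k-1}(A\ominus s_kU)$ contains a ball of radius $m|I_k|$. It thus contains a translate of $Q_k$, which proves the claim for $k$.

Choose $y\in T_n(A\ominus sU)\subset A_n$ and write $\varepsilon=\varepsilon(\tau)$. By Theorem 2.2 and (6),

$$W^-_\omega(A)\supset W^+_\omega(A\ominus\varepsilon U)\supset(1-\varepsilon/s)A_n+(\varepsilon/s)y.$$

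It remains to note that $\operatorname{diam}A_n\le\operatorname{diam}A+\sum\operatorname{diam}P_j\le4m$. □

The dependence on both $\tau$ and $\Lambda$ is the best possible for a bound which is uniform in the data.

**Theorem 2.4.** *Let $n\ge2$ and $\Lambda\in[1,\infty]$, and let $\omega$ be the uniform partition of mesh $\tau=1/n$. There exist $A\in\mathcal K$ with $3U\subset A\subset5U$, and continuous maps $P,Q$ with values contained in $2U$ and Lipschitz rate at most $2\Lambda$, such that all partial upper sums for $\omega$ equal $A$, the set $W(A)$ contains $U$, and*

$$d_H\big(W^+_\omega(A),W(A)\big)\ge\frac1{2600}\min\big(\tau^{2/3},\sqrt\Lambda\,\tau\big).$$

**Proof.** Put

$$J=\big\lfloor\min(n^{1/3},\sqrt\Lambda)\big\rfloor,\qquad N=\big\lceil(n/J^3)^{1/2}\big\rceil,\qquad M=JN.$$

Then $n\le N^2J^3\le4n$ and $2J\le n$. Let $A$ be the double cone with support function $h_A(p)=5\max(|p_d|,\|(p_1,\dots,p_{d-1})\|)$. Let $c_k=-1+(2k-1)/N$ for $k=1,\dots,N$. For $a\in\{0,\dots,J\}$, let $F_a\in\mathcal K$ have the support function

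$$f_a(p)=\frac1N\sum_{k=1}^N\max\Big(|p_1-c_kp_d|,\ \frac aM|p_d|\Big).$$

Then $0\in F_a\subset2U$. For a given $p$, at most one index $k$ satisfies $|p_1-c_kp_d|<|p_d|/N$, and the other terms do not depend on $a$. Hence $d_H(F_a,F_{a+1})\le1/(NM)$.

Let $a_j$ be the distance from $j$ to $2J\mathbb Z$, and let $\lambda(\theta)=\theta+(2\pi)^{-1}\sin2\pi\theta$. For $t=(j-1+\theta)/n$ with $\theta\in[0,1]$, set

$$P(t)=(1-\lambda(\theta))F_{a_{j-1}}+\lambda(\theta)F_{a_j},\qquad Q(t)=(1-\theta)F_{a_{j-1}}+\theta F_{a_j}.$$

Since $0\le\lambda'\le2$, both maps have Lipschitz rate at most $2n/(NM)\le2J^2\le2\Lambda$. Their integrals over each $I_j$ coincide, so all partial upper sums for $\omega$ equal $A$. Since $A\supset3U$, $0\in P(t)$ and $Q(t)\subset2U$, the partial upper sums for every partition contain $U$.

Now bisect each $I_j$, and let $B_j$ be the upper sum after $2j$ half-steps. The integrals of $h_P-h_Q$ over the two halves of $I_j$ are $-g_j$ and $g_j$, where

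$$g_j=\frac{f_{a_{j-1}}-f_{a_j}}{2\pi^2n}.$$

The intermediate sum $B'$ therefore satisfies

$$h_{B'}\le h_{B_{j-1}}-g_j,\qquad h_{B_j}\le h_{B'}+g_j.\tag{7}$$

For integers $|i|\le M$, put $p^i=(i/M,0,\dots,0,1)$ and $b_j(i)=5-h_{B_j}(p^i)$. Then $b_0=0$, and $b_j(i)$ is nondecreasing in $j$ by (7).

Let $\nu(i)\in\{0,\dots,J\}$ be the distance from $i$ to the set of integers $Mc_k$. The function $x\mapsto f_a(x,0,\dots,0,1)$ is convex and piecewise affine. Its breakpoints are the points $i/M$ with $\nu(i)=a$, and at each of them its slope increases by at least $1/N$. Thus, if $|i|<M$ and $\nu(i)=a_{j-1}$,

$$\tfrac12\big(g_j(p^{i-1})+g_j(p^{i+1})\big)-g_j(p^i)\ge\beta:=\frac1{4\pi^2nNM}.$$

For such $i$ and $j$, relation (7) and the convexity of $h_{B'}$ give

$$b_j(i)\ge\tfrac12\big(b_{j-1}(i-1)+b_{j-1}(i+1)\big)+\beta.$$

In any $2J$ consecutive steps, $a_{j-1}$ takes every value in $\{0,\dots,J\}$. By monotonicity in $j$, for $|i|<M$ and $1\le q\le q_0:=\lfloor n/(2J)\rfloor$ we get

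$$b_{2Jq}(i)\ge\tfrac12\big(b_{2J(q-1)}(i-1)+b_{2J(q-1)}(i+1)\big)+\beta.$$

Induction on $q$ now yields $b_{2Jq}(i)\ge\frac\beta2(q-i^2)$ for $|i|\le M$. At $i=\pm M$ this holds because $q_0\le M^2$. Finally, $q_0\ge n/(4J)$, so

$$b_n(0)\ge\frac{\beta n}{8J}=\frac1{32\pi^2N^2J^2}\ge\frac J{128\pi^2n}\ge\frac{\min(n^{1/3},\sqrt\Lambda)}{256\pi^2n}.$$

Since $W(A)\subset B_n$ and $\|p^0\|=1$, the result follows. □

Our last application concerns integrators which need not be absolutely continuous. Let $0<\gamma\le1$. Call a path $\Phi$ of positively homogeneous functions, indexed by $[0,1]$, a *$\gamma$-path with constant $m>0$* if every increment can be written

$$\Phi(t)-\Phi(s)=h_P-h_Q,\qquad P,Q\in\mathcal K,\quad P,Q\subset m|t-s|^\gamma U.$$

For a partition $\omega=(t_j)_{j=0}^n$ and $A_0=A\in\mathcal K$, let $T_\omega(A)=A_n$, where the possibly empty compact convex sets $A_j$ are given by

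$$h_{A_j}=\big(h_{A_{j-1}}+\Phi(t_j)-\Phi(t_{j-1})\big)^{**}.$$

Equivalently, $A_j=(A_{j-1}+P)\ominus Q$ for any representation $h_P-h_Q$ of the increment. By (1), $T_\omega(A)$ decreases under refinement. We put $T(A)=\bigcap_\omega T_\omega(A)$.

For paths in the span of finitely many differences of convex functions, continuity suffices for the corresponding Hamilton–Jacobi equation to be well posed [5], [6]. Without that restriction a threshold appears.

**Proposition 2.5.** *If $\gamma>1/3$, there is $c=c(d,\gamma)$ such that, for every $\gamma$-path with constant $m$, every $A\in\mathcal K$ and every partition $\omega$ of mesh $\tau$,*

$$T(A)\subset T_\omega(A)\subset T\big(A+cm\tau^{\gamma-1/3}U\big).$$

*In particular, $T(A)\ne\emptyset$ when $A$ is a sufficiently large ball. If $\gamma<1/3$, there is a $\gamma$-path for which $T(A)=\emptyset$ for all $A\in\mathcal K$.*

**Proof.** Let $\gamma>1/3$. We use successive refinements, as in the theory of Young's integral [14]. Fix a refinement $\omega'$ of $\omega_0=\omega$. Call an interval $I$ of $\omega_k$ *active* if it is not an interval of $\omega'$. We form $\omega_{k+1}$ by inserting in each active $I$ the endpoints of an interval of $\omega'$ containing the midpoint of $I$. The active intervals of $\omega_k$ then have length at most $2^{-k}\tau$, and $\omega_k=\omega'$ for large $k$.

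An active interval $I$ is cut into at most three pieces. Represent the increments on these pieces, and let $P_I,Q_I\subset3m|I|^\gamma U$ be the sums of the representing sets. On $I$, the map $T_{\omega_k}$ performs the upper step for $(P_I,Q_I)$. By (1), the steps of $T_{\omega_{k+1}}$ on $I$ produce a set containing the result of the lower step for the same pair. Hence (4) applies on $I$.

On an inactive interval both maps perform the same step, and by (1) this preserves any inclusion $A+Z\subset B$. Since $\sum|I|^{3\gamma}\le(2^{-k}\tau)^{3\gamma-1}$ over the active intervals, Theorem 1.4 (i) gives

$$T_{\omega_k}(A)\subset T_{\omega_{k+1}}\big(A+48dm(2^{-k}\tau)^{\gamma-1/3}U\big)\qquad\forall A\in\mathcal K.$$

We chain these inclusions, sum the geometric series, and intersect over $\omega'$. Nonemptiness follows by taking $\omega=\{0,1\}$, for which $T_\omega(mU)\ne\emptyset$.

Let $\gamma<1/3$. Divide $[0,1[$ into consecutive intervals $I_j$ with lengths proportional to $j^{-1/(3\gamma)}$, and put $\ell_j=|I_j|^\gamma$. Since $\sum\ell_j^3=\infty$, we can split the indices into consecutive finite groups such that $\sum\ell_j^3\ge(6k)^3$ over the $k$-th group. By Proposition 1.5, there are segments $C_j$ of length $\ell_j$, centered at $0$, such that the openings in the $k$-th group reduce $kU$ to the empty set.

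Let $\chi_j$ be the tent function on $I_j$, equal to $1$ at the midpoint and $0$ at the endpoints. Put $\Phi=-\chi_jh_{C_j}$ on $I_j$ and $\Phi(1)=0$. For $s,t\in I_j$ we have

$$|\chi_j(t)-\chi_j(s)|\,\ell_j/2\le|t-s|\,|I_j|^{\gamma-1}\le|t-s|^\gamma.$$

As $\Phi$ vanishes at the endpoints of every $I_j$, it is a $\gamma$-path. For the partition formed by the point $1$ and the endpoints and midpoints of $I_1,\dots,I_n$, we have $T_\omega(A)=A\circ C_1\circ\dots\circ C_n$. Openings do not enlarge sets, so this is empty as soon as $A\subset kU$ and the $k$-th group has been completed. □

**Remark.** The case $\gamma=1/3$ of Proposition 2.5 is not settled here, nor is the growth in $d$ of the best constant in Theorem 1.4. Our proofs also do not cover games whose control sets depend on the state, because the openings are built from a sequence of sets fixed in advance.
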